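# Limits of Extrapolation for Regression Mixtures with Repulsive $g$-Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Hayashida and Sugasawa (2025) give a nearly parametric posterior contraction rate for Gaussian regression mixtures, in a loss averaged over bounded covariates. We determine how far this rate extends to prediction at a given covariate value. The dimension is fixed, the model has an intercept, and the covariates have a density bounded below on their support $E$, a finite union of convex bodies. A nearly parametric rate holds uniformly on $E$, but no method can guarantee one at any point $z_0\notin E$. Let $\rho>1$ be Siciak's extremal function of $E$ at $z_0$. For bounded slopes and sub-Gaussian intercepts, the minimax $L^1$ risk of the predictive density is $n^{-1/2}\rho^{(1+o(1))\log n/\log\log n}$. For sub-Gaussian coefficients with a given variance proxy, it is $n^{-\theta/2+o(1)}$, where $\theta$ is the value of an extremal problem for entire functions and $1/\theta-1\asymp\rho^2-1$. For tails $\exp(-c|\beta|^\gamma)$ with $1<\gamma<2$, it is $\exp\{-\Theta((\log n)^{2-2/\gamma})\}$. The repulsive $g$-prior posterior with $g=n$ attains rates of all three forms, possibly with worse constants in the exponents, without knowing the tails.

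**Key words**: extremal function; minimax lower bound; posterior contraction; random coefficients

## 1. Introduction

Repulsive priors make mixture models easier to interpret by keeping their components apart (Petralia et al., 2012; Xie and Xu, 2020). Hayashida and Sugasawa (2025), henceforth HS, adapt them to regression by measuring separation in a Mahalanobis geometry built from the design. Their Theorem 3 states that, with bounded covariates and sub-Gaussian coefficients, the posterior contracts at rate $(\log n)^t/\sqrt n$.

That rate concerns an average over the covariate distribution, whereas a prediction is made at a particular point. In a single linear regression the distinction is minor. The error at any point is of order $\sqrt{h/n}$, where $h$ is its Mahalanobis leverage, whether or not it lies in the support $E$ of the design. Since every component of a regression mixture is linear, one may hope to strengthen the theorem of HS in the same way.

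We show that this is possible exactly on $E$, and we find the best rate at every other point. For designs with an intercept and a regular support (Assumption C1), the answer is as follows.

| Tails of the coefficients | Minimax $L^1$ risk at $z_0\notin E$ |
|---|---|
| Slopes $\exp(-c\lvert b\rvert^\gamma)$ with $2<\gamma\le\infty$, sub-Gaussian intercept | $n^{-1/2}\rho(z_0)^{(1+o(1))m_n}$, where $m_n=\dfrac{\log n}{(1-2/\gamma)\log\log n}$ |
| Sub-Gaussian | $n^{-\theta/2+o(1)}$, where $1/\theta-1\asymp\rho(z_0)^2-1$ |
| $\exp(-c\lvert\beta\rvert^\gamma)$ with $1<\gamma<2$ | $\exp\{-\Theta((\log n)^{2-2/\gamma})\}$ |

On $E$ the rate is nearly parametric in all three rows. Outside $E$, the Gaussian tail assumed by HS is the critical case. The loss is governed by $\rho$, which measures how fast polynomials can grow away from $E$. It can be polynomial in $n$ even at the point of least leverage.

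Among earlier results, Jiang and Guntuboyina (2021) prove a nearly parametric design-averaged rate for the nonparametric maximum likelihood estimator, and Beran (1995) studies prediction intervals with random coefficients. The closest work is by Gaillac and Gautier. Their 2021 paper gives conditions for identification when covariates have limited variation, and notes that the conditional law can then be extrapolated. Their 2022 paper gives minimax rates for a smooth density of the coefficients. We allow arbitrary, possibly discrete, mixing distributions, and we know of no earlier minimax rate for the predictive density outside the support. Balancing a truncation error against polynomial growth is the basic device of stable analytic continuation (Demanet and Townsend, 2019; Batenkov et al., 2019). The reduction to a modulus of continuity follows Donoho and Liu (1991), and Polyanskiy and Wu (2019) evaluate such moduli by complex analysis. Hermite perturbations for normal mixtures appear in Kim (2014).

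Section 2 sets up the model and Section 3 states the results. Section 4 works through two designs, and Section 5 lists what remains open. All proofs are in the Supplementary Material.

## 2. Prediction with Repulsive $g$-Priors

### 2.1 Model settings

We observe $n$ independent pairs $(z_i,y_i)$, where $z_i\sim P_Z$ on $\mathbb R^d$ and $d\ge1$. Put $p=d+1$, $x=(1,z)$ and $\beta=(a,b)$, with intercept $a$ and slope vector $b$. Given $z$, the response follows a mixture of the laws $N(x^\top\beta,\sigma^2)$ with $\sigma^2\in[\underline\sigma^2,\overline\sigma^2]$. We choose units so that $\underline\sigma=1$.

Adding an independent $N(0,\sigma^2-1)$ variable to $a$ and resetting the variance to one changes no conditional density. Hence every such mixture can be written as
$$
f_F(y\mid z)=\int\phi(y-x^\top\beta)\,dF(\beta), \tag{1}
$$
where $\phi$ is the standard normal density. Tail conditions always refer to this representation.

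The prior of HS draws $K\sim p_K$ and symmetric Dirichlet weights with parameter $\alpha$. Given $K$ and the design matrix $X$, the component parameters have density
$$
\frac1{Z_K}\prod_{k=1}^K\Big[N\big(\beta_k;0,g\sigma_k^2(X^\top X)^{-1}\big)\,p_\sigma(\sigma_k^2)\Big]\;\min_{k<l}G\big((\beta_k-\beta_l)^\top A(\beta_k-\beta_l)\big),
$$
where the minimum equals one if $K=1$. HS use both $A=g(X^\top X)^{-1}$ and $A=X^\top X/g$, and we allow either.

The loss at $z$, and the minimax risk over a class $\mathcal F$, are
$$
D_z(F,F')=\|f_F(\cdot\mid z)-f_{F'}(\cdot\mid z)\|_1,\qquad
R_n(z,\mathcal F)=\inf_{\hat f}\sup_{F\in\mathcal F}\mathbb E_F\|\hat f-f_F(\cdot\mid z)\|_1 .
$$
Estimators may be randomized, and may depend on $P_Z$ and $\mathcal F$.

### 2.2 The extremal function of the design

Write $\|q\|_E=\sup_E|q|$. The extremal function of Siciak (1962) is
$$
\rho(z)=\sup\big\{|q(z)|^{1/k}:\ k\ge1,\ q\text{ a real polynomial of degree at most }k,\ \|q\|_E\le1\big\}.
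$$
Under Assumption C1 below, $\rho=1$ on $E$, $\rho>1$ off $E$, and $\rho(z)\asymp1+|z|$ (Lemma S1).

## 3. Theoretical Properties

### 3.1 Assumptions

The minimax results need only a condition on the design.

**C1.** The support $E$ of $P_Z$ is a finite union of compact convex sets with nonempty interiors, and $P_Z$ has a density bounded away from zero on $E$.

The posterior result also needs conditions on the prior.

**C2.** We have $g=n$ and $\alpha\in(0,1]$. The function $G$ is nondecreasing, and $c\min(t,1)\le G(t)\le1$ for some $c>0$.

**C3.** The prior $p_\sigma$ is a positive continuous density on $[1,\overline\sigma^2]$, or the point mass at one.

**C4.** For some $c,C>0$ and all large $K$, we have $p_K(K)\ge e^{-CK\log K}$ and $\sum_{N\ge K}p_K(N)\le e^{-cK\log K}$.

Assumption C1 permits gaps in the design. Assumptions C2–C4 correspond to A2, A6, A9 and A10 of HS, with the value of $g$ used in their experiments.

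For $1<\gamma\le\infty$, $M>0$ and a positive definite matrix $V$, define
$$
\mathcal F_\gamma(M)=\Big\{F:\int e^{(|a|/M)^{\min(\gamma,2)}}dF\le2,\ \int e^{(|b|/M)^\gamma}dF\le2\Big\},
$$
$$
\mathcal G(V)=\Big\{F:\int e^{u^\top\beta}dF\le2e^{u^\top Vu/2}\text{ for all }u\in\mathbb R^p\Big\}.
$$
For $\gamma=\infty$, the condition on $b$ means $|b|\le M$. Every mixture with sub-Gaussian coefficients and variances in $[1,\overline\sigma^2]$ belongs to some $\mathcal G(V)$.

### 3.2 Minimax rates outside the support

From now on, fix $z_0\notin E$ and write $x_0=(1,z_0)$ and $\rho=\rho(z_0)$.

**Theorem 1.** *Assume C1, and let $2<\gamma\le\infty$. With $m_n=\log n/\{(1-2/\gamma)\log\log n\}$,*
$$
R_n(z_0,\mathcal F_\gamma(M))=n^{-1/2}\rho^{(1+o(1))m_n}.
$$

Thus the loss exceeds every power of $\log n$, even for bounded slopes. The constant in $m_n$ diverges as $\gamma\downarrow2$, and at $\gamma=2$ the power of $n$ changes.

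To describe the new power, put $v(z)=1+x^\top Vx$ and $\bar v=\max_Ev$. Let $\mathcal A$ be the set of entire functions $\Psi$ on $\mathbb C^p$ with $|\Psi(\xi+i\eta)|\le e^{\eta^\top V\eta/2}$ for all real $\xi,\eta$. Define
$$
e^{-I(\Psi)}=\sup_{z\in E,\ t\in\mathbb C}\big|\Psi(tx)e^{-t^2/2}\big|\,e^{-v(z)(\operatorname{Im}t)^2},\qquad
e^{-J(\Psi)}=\sup_{t\in\mathbb R}|\Psi(tx_0)|\,e^{-t^2/2},
$$
$$
\theta=\inf\{J(\Psi)/I(\Psi):\ \Psi\in\mathcal A,\ 0<I(\Psi)<\infty\}. \tag{2}
$$
Here $\Psi$ plays the role of the Fourier transform of a perturbation of $F$. The quantity $e^{-I}$ measures its visibility in the data, and $e^{-J}$ measures its effect at $z_0$.

**Theorem 2.** *Under C1,*
$$
R_n(z_0,\mathcal G(V))=n^{-\theta/2+o(1)}.
$$
*There is $c>0$, depending only on $P_Z$ and $V$, such that*
$$
c(\rho^2-1)\le\frac1\theta-1\le\bar v(\rho^2-1). \tag{3}
$$
*In particular, $0<\theta<1$. For fixed $z_0$, we have $\theta\to0$ as $\lambda_{\min}(V)\to\infty$.*

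With heavier tails, no polynomial rate remains.

**Theorem 3.** *Assume C1, and let $1<\gamma<2$. There are $c,C>0$, depending on $z_0,P_Z,\gamma$ and $M$, such that for large $n$,*
$$
\exp\{-C(\log n)^{2-2/\gamma}\}\le R_n(z_0,\mathcal F_\gamma(M))\le\exp\{-c(\log n)^{2-2/\gamma}\}.
$$

The theorem of HS concerns a fixed truth, so a minimax bound alone would not rule out its extension. The next statement does.

**Corollary 1.** *In the setting of any of Theorems 1–3, there is a sequence $r_n$ of the form stated there with the following property. For every sequence of estimators, some fixed $F_0$ in the class satisfies*
$$
P_{F_0}\big(\|\hat f_n-f_{F_0}(\cdot\mid z_0)\|_1>r_n\big)>1/4\quad\text{for infinitely many }n.
$$

This applies to a posterior draw under any sequence of priors. In particular, for every $\delta>0$, contraction at $z_0$ at rate $n^{-\delta}$ fails for some fixed sub-Gaussian truth. No choice of $g$, repulsive function or metric can prevent this.

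### 3.3 Contraction rate of the posterior

**Theorem 4.** *Assume C1–C4. Each event below has expected posterior probability $1-O(1/n)$, uniformly over $F_0$ in the stated class. The constants $C$ do not depend on $z_0$.*

*(i) On any $\mathcal F_\gamma(M)$ with $\gamma>1$, and on any $\mathcal G(V)$: $\ \sup_{z\in E}D_z(F,F_0)\le(\log n)^C/\sqrt n$.*

*(ii) On $\mathcal F_\gamma(M)$ with $1<\gamma<2$: $\ D_{z_0}(F,F_0)\le\exp\{-c(\log n)^{2-2/\gamma}\}$, for some $c>0$ that may depend on $z_0$.*

*(iii) On $\mathcal G(V)$: $\ D_{z_0}(F,F_0)\le n^{-1/\{2+C(\rho^2-1)\}}$.*

*(iv) On $\mathcal F_\gamma(M)$ with $\gamma>2$: $\ D_{z_0}(F,F_0)\le n^{-1/2}\rho^{Cm_n}$.*

*(v) On the subclass of (iv) where $a$ satisfies the same tail condition as $b$, the bound in (iv) holds for every $C>1$.*

Case (v) covers light-tailed coefficients with a known common error variance. The lower bound of Theorem 1 is proved inside this subclass, so the posterior attains the optimal constant there.

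## 4. Illustration

**An interval.** For $E=[-1,1]$, Chebyshev's extremal property gives $\rho(z)=|z|+\sqrt{z^2-1}$ when $|z|>1$. Fix $V$. At a small distance $s$ beyond an endpoint, (3) shows that the exponent of $n$ drops by an amount of order $\sqrt s$. Far from $E$, the risk is $n^{-\Theta(1/h)}$, where $h=x_0^\top(\mathbb E\,xx^\top)^{-1}x_0$. Leverage multiplies the error in a single regression, but it divides the exponent in a sub-Gaussian mixture.

**A gap.** Let $P_Z$ be uniform on $[-1,-s]\cup[s,1]$, with $0<s<1$, and take $z_0=0$. Passing to even parts and substituting $u=z^2$ reduces the problem to an interval, and gives $\rho(0)^2=(1+s)/(1-s)$. The point $z_0$ is the mean of the design and has the smallest possible leverage. Yet over $\mathcal G(V)$, prediction there is polynomially slower than at $z=\pm1$.

## 5. Concluding Remarks

Under C1, the nearly parametric rate of HS extends to the whole support of the design and no further. We have not found a closed form for $\theta$, and we do not know whether the posterior attains the optimal constants in Theorem 4(iii) and (iv). We have also not determined rates for $\gamma\le1$.

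Assumption A1 of HS is described and used as a sub-Gaussian condition, but its display asks only for finite moments of all orders. Under that literal reading, the predictive density at $z_0$ is not identified (see the end of Section S4). This is an instance of a known phenomenon for projections of measures (Bélisle et al., 1997).

---

# Supplementary Material

## Notations

Formula (1) also defines $f_\nu$ for a complex measure $\nu$. We write $\|\nu\|$ for its total variation norm and $\hat\nu(\xi)=\int e^{i\xi^\top\beta}d\nu$. Then $\hat f_\nu(t\mid z)=\hat\nu(tx)e^{-t^2/2}$.

For a pair $F,F'$, put
$$
H_z^2=\int\big(\sqrt{f_F}-\sqrt{f_{F'}}\big)^2dy,\qquad H^2=\int H_z^2\,dP_Z,\qquad \bar D=\int D_z\,dP_Z .
$$
We use $\bar D\le2H$ and $H_z^2\le\int(f_F-f_{F'})^2/(f_F+f_{F'})\,dy\le D_z$.

Let $\epsilon_n=(\log n)^{p+3}/\sqrt n$, and let $\gamma'$ be the conjugate exponent of $\gamma$. The cone $\{tx:t\in\mathbb R,\ z\in E\}$ is closed and does not contain $x_0$. Let $\Delta>0$ be its distance from $x_0$.

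Constants $c,C$ may depend on $P_Z$, the class and the prior. They depend on $z_0$ only where stated. Terms $o(\cdot)$ and thresholds for $n$ may depend on $z_0$.

Let $\chi_j=\mathrm{He}_j/\sqrt{j!}$ be the orthonormal Hermite polynomials, and let $N\sim N(0,1)$. Orthonormality gives $\|\phi^{(j)}\|_1\le\sqrt{j!}$. Hence the Taylor polynomial of $s\mapsto\phi(\cdot-s)$ of degree $k-1$ has $L^1$ error at most $|s|^k/\sqrt{k!}$. The addition formula for Hermite polynomials gives
$$
\mathbb E\,\chi_j(N+s)^2=\sum_{i\le j}\binom ji\frac{s^{2i}}{i!}\le e^{2\sqrt j|s|}. \tag{S1}
$$
Finally, $\mathcal F_2(M)\subset\mathcal G(M^2I_p)$. Each $\mathcal G(V)$, and each $\mathcal F_\gamma(M)$ with $\gamma>2$, lies in some $\mathcal F_2(M')$.

## S1. Preliminary lemmas

**Lemma S1.** *Let $q$ be a real or complex polynomial of degree at most $k$, where $k\ge1$. For all $z\in\mathbb R^d$,*
$$
|q(z)|\le\rho(z)^k\|q\|_E,\qquad \|q\|_E\le Ck^{2d}\int|q|\,dP_Z .
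$$
*The absolute values of the coefficients of $q$ sum to at most $C^k\|q\|_E$. Moreover, $\rho=1$ on $E$, $\rho>1$ off $E$, and $c|x|\le\rho(z)\le C|x|$.*

*Proof.* The first inequality is the definition of $\rho$, applied to the real part of a unimodular multiple of $q$.

Let $|q|$ attain its maximum over $E$ at $z_*$, in the convex piece $E_j$. Markov's inequality for convex bodies (Wilhelmsen, 1974) states that $\|\nabla q\|_{E_j}\le Ck^2\|q\|_{E_j}$. So $|q|\ge\|q\|_E/2$ on $z_*+ck^{-2}(E_j-z_*)$. This set has probability at least $c'k^{-2d}$, which gives the second inequality.

For the coefficients, expand $q$ in the tensor Chebyshev basis of a cube inside $E$. There are at most $(k+1)^d$ terms, each with a coefficient of modulus at most $2^d\|q\|_E$. Each basis polynomial has coefficient sum at most $C^k$.

The coefficient bound gives $\rho(z)\le C|x|$, and affine polynomials give $\rho(z)\ge\max(1,c|x|)$. Clearly $\rho\le1$ on $E$. If $z\notin E$ and $r$ is large, the polynomial $1-|\cdot-z|^2/r^2$ equals one at $z$ and has norm below one on $E$. Thus $\rho(z)>1$. ∎

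**Lemma S2.** *Let $\nu=F-F'$ and $\mu_k=\int|b|^kd(F+F')$. For $z\in\mathbb R^d$, $k\ge1$ and real $t$,*
$$
D_z\le Ck^{2d}\rho(z)^k\big\{\bar D+(C/\sqrt k)^k\mu_k\big\}, \tag{S2}
$$
$$
|\hat f_\nu(t\mid z)|\le Ck^{2d}\rho(z)^k\big\{\bar D+(C|t|/k)^k\mu_k\big\}. \tag{S3}
$$

*Proof.* Expand $\phi(y-a-b^\top z)$ in $b^\top z$. This gives $f_\nu=T+r$, where $T(y,\cdot)$ is a polynomial of degree below $k$ and $\|r(\cdot,z)\|_1\le|z|^k\mu_k/\sqrt{k!}$. Hence
$$
\iint|T|\,dy\,dP_Z\le\bar D+C^k\mu_k/\sqrt{k!}.
$$
Apply Lemma S1 to $T(y,\cdot)$, integrate over $y$, and add the remainder at $z$ using $|z|\le C\rho(z)$. This proves (S2). For (S3), argue in the same way with $e^{itb^\top z}$, whose Taylor remainder is at most $|tb^\top z|^k/k!$. ∎

**Lemma S3.** *Let $\nu$ be a complex measure with $\int e^{c_0|\beta|}d|\nu|\le C_0$. If $\sup_{t\in\mathbb R}|\hat f_\nu(t\mid z)|\le\delta\le1/2$, then $\|f_\nu(\cdot\mid z)\|_1\le C\delta\log^2(1/\delta)$. Here $C$ depends only on $c_0$, $C_0$ and a bound for $|z|$.*

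*Proof.* We have $|\hat f_\nu|\le\min(\delta,C_0e^{-t^2/2})$, so Fourier inversion gives $|f_\nu|\le C\delta\sqrt{\log(1/\delta)}$. The exponential moment shows that $|f_\nu|$ has mass at most $\delta$ outside $\{|y|\le C\log(1/\delta)\}$. ∎

We next need a Hellinger contraction rate that is uniform in $F_0$ and accounts for the dependence of the prior on $X$. We prove it directly, using moment matching (Ghosal and van der Vaart, 2001) and upper brackets (Wong and Shen, 1995).

**Proposition S1.** *Under C1–C4, uniformly over $F_0\in\mathcal F_\gamma(M)$ with fixed $\gamma>1$ and $M$,*
$$
\mathbb E_{F_0}\Pi\{H(F,F_0)>\epsilon_n\mid\text{data}\}=O(1/n).
$$

*Proof.* Put $\ell=\log n$. Outside an event of probability $O(e^{-cn})$, the eigenvalues of $X^\top X/n$ lie in a fixed interval $[c,C]$. All bounds on the prior below are for such $X$. Let $\Lambda_F$ be the likelihood ratio of $F$ to $F_0$.

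*Prior mass.* Let $U=\{F:\sup_ED_z(F,F_0)\le n^{-2}\}$. Conditioning $F_0$ on $|\beta|\le\ell$ changes it by $O(n^{-3})$ in total variation. Two laws on this ball with equal moments of degree below $k=\lceil C'\ell^2\rceil$ satisfy
$$
\sup_ED_z\le2(C\ell)^k/\sqrt{k!}\le n^{-3}
$$
if $C'$ is large. By Carathéodory's theorem, these moments can be matched with at most $K_*=\lceil C\ell^{2p}\rceil$ atoms in the ball.

Round the atoms to $n^{-3}\mathbb Z^p$, merge equal ones, and add grid points of weight zero. This gives exactly $K_*$ distinct atoms $\beta_k^*$ of norm at most $\ell+1$, with weights $w^*$. A mixture belongs to $U$ if
$$
K=K_*,\qquad |\beta_k-\beta_k^*|\le n^{-3}/4,\qquad \sigma_k^2\le1+n^{-3},\qquad \|w-w^*\|_1\le n^{-3}.
$$
On this set the repulsive factor is at least $cn^{-6}$, and $Z_{K_*}\le1$. The constraint on each component has base probability at least $e^{-C\ell^2}$. The Dirichlet density is at least $c^{K_*}$, so the constraint on the weights has probability at least $e^{-CK_*\ell}$. With C4, we obtain $\Pi(U)\ge e^{-C\ell^{2p+2}}$.

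For $F\in U$, we have $\mathbb E(|\Lambda_F-1|\mid X)\le\sum_iD_{z_i}\le1/n$. By Markov's inequality, $\int\Lambda_Fd\Pi\ge\Pi(U)/2$ with conditional probability at least $1-2/n$.

*Sieve.* Let $\mathcal S=\{K\le K_n,\ \max_k|\beta_k|\le n\}$, where $K_n=\lceil\ell^{2p+3}\rceil$. By a union bound, $K$ independent base draws are $cK^{-2}$-separated with probability at least $1/2$. Thus $Z_K\ge cK^{-4}$, and
$$
\mathbb E\Big(\int_{\mathcal S^c}\Lambda_F\,d\Pi\Bigm|X\Big)=\Pi(\mathcal S^c)\le e^{-K_n}+CK_n^5e^{-cn^2}\le\Pi(U)/n .
$$

*Likelihood on the sieve.* Cover the parameters in $\mathcal S$ by $e^{CK_n\ell}$ cubes of side $n^{-3}$. Suppose a cube contains $F$ with $H(F,F_0)>\epsilon_n$, and let $u$ be the supremum of the densities in that cube. Then $\iint(u-f_F)\,dy\,dP_Z\le CK_nn^{-3}\le n^{-2}$, so
$$
\iint\sqrt{uf_{F_0}}\,dy\,dP_Z\le1-\epsilon_n^2/2+1/n .
$$
By Markov's inequality, $\prod_i(u/f_{F_0})(y_i\mid z_i)$ exceeds $e^{-n\epsilon_n^2/2}$ with probability at most $e^{1-n\epsilon_n^2/4}$. Since $n\epsilon_n^2=\ell^{2p+6}$, a union bound shows that, with probability $1-O(1/n)$, we have $\Lambda_F\le e^{-n\epsilon_n^2/2}$ throughout $\mathcal S\cap\{H>\epsilon_n\}$. Dividing both numerator bounds by $\Pi(U)/2$ completes the proof. ∎

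For any of our classes $\mathcal F$, define
$$
\omega(\epsilon)=\sup\{D_{z_0}(F,F'):F,F'\in\mathcal F,\ H(F,F')\le\epsilon\},\qquad \omega_n=\omega\big(1/(4\sqrt n)\big).
$$

**Lemma S4.** *Under C1, $\omega_n/16\le R_n(z_0,\mathcal F)\le\omega(3\epsilon_n)+C/n$. For every sequence of estimators, there is $F_0\in\mathcal F$ under which, for infinitely many $n$, the error exceeds $\omega_n/\log n$ with probability greater than $1/4$.*

*Proof.* For the upper bound, draw $F$ from a posterior satisfying C2–C4. Let $\hat F$ be the first element of a fixed countable $H$-dense subset of $\mathcal F$ within $2\epsilon_n$ of $F$, or a fixed element if there is none. By Proposition S1, $H(\hat F,F_0)\le3\epsilon_n$ with probability $1-O(1/n)$.

For the lower bound, choose $F_n^\pm\in\mathcal F$ with $H\le1/(4\sqrt n)$ and $D_{z_0}\ge\omega_n/2$. The probabilities of any event under the two sample laws differ by at most $1/4$. So under one of them, the error is at least $\omega_n/4$ with probability at least $3/8$.

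For the last claim, note that $\mathcal F$ is convex and complete in total variation. Let $B_j$ be the set of $F\in\mathcal F$ such that $P_F(\text{error}>\omega_n/\log n)\le1/4$ for all $n\ge j$. Each of these probabilities is lower semicontinuous in $F$, so $B_j$ is closed.

Given $F\in\mathcal F$ and $\delta\in(0,1)$, the pair $(1-\delta)F+\delta F_n^\pm$ has $H\le1/(4\sqrt n)$ and $D_{z_0}\ge\delta\omega_n/2$. For large $n$, the two-point argument puts one member of the pair outside $B_j$. Hence $B_j$ has empty interior, and Baire's theorem gives $F_0\notin\bigcup_jB_j$. ∎

It remains to bound $\omega$. Corollary 1 will then follow, because a factor $\log n$ is absorbed in each of the three rates.

## S2. Proof of Theorem 1

Fix $\delta\in(0,1)$.

*Upper bound.* In $\mathcal F_\gamma(M)$ we have $\mu_k\le(Ck^{1/\gamma})^k$. For $k=\lceil(1+\delta)m_n\rceil$, this gives $(C/\sqrt k)^k\mu_k\le n^{-(1+\delta)/2+o(1)}$. By (S2),
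$$
\omega(3\epsilon_n)\le n^{-1/2}\rho^{(1+\delta+o(1))m_n}.
$$

*Lower bound.* Fix $\rho_1\in(1,\rho)$. Choose a real polynomial $q_0$ of degree at most $j$ with $\|q_0\|_E\le1$ and $|q_0(z_0)|\ge\rho_1^j$. Let $m$ be the largest multiple of $j$ below $(1-\delta)m_n$, and put $q=q_0^{m/j}$. Let $P$ be the homogeneous polynomial of degree $m$ with $P(1,z)=q(z)$. By Lemma S1, its coefficient sum is at most $C^m$.

Put $r=Mm^{1/\gamma}/\sqrt p$, so that $r=o(\sqrt m)$. Let $\kappa$ be the law of a sum of $m$ independent uniform vectors on $[-r/m,r/m]^p$. Define
$$
\nu=\lambda P(\partial)\kappa,\qquad \lambda=\frac{e^{-C_1r\sqrt m}}{4\sqrt{n\,m!}},
$$
where $C_1$ is chosen below. Placing one derivative on each convolution factor shows that $\nu$ is a signed measure on $[-r,r]^p$. It has total mass zero, and
$$
\|\nu\|\le\lambda(Cm/r)^m\le n^{-\delta/2+o(1)}.
$$

Let $\nu^\pm$ be its Jordan parts, and set $F^\pm=(1-\|\nu\|/2)\delta_0+\nu^\pm$, where $\delta_0$ is the point mass at the origin. On the support of $\nu$ we have $|\beta|\le Mm^{1/\gamma}$, and $e^m=n^{o(1)}$. So for large $n$, both $F^\pm$ belong to $\mathcal F_\gamma(M)$, and to the subclass in Theorem 4(v).

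Integration by parts gives
$$
f_\nu(y\mid z)=\lambda\,q(z)\int\phi^{(m)}(y-x^\top\beta)\,d\kappa(\beta).
$$
Completing the square and using (S1),
$$
\int\frac{\phi^{(m)}(y-s)^2}{\phi(y)}\,dy=m!\,e^{s^2}\,\mathbb E\chi_m(N+s)^2\le m!\,e^{s^2+2\sqrt m|s|}.
$$
For $z\in E$, we have $|x^\top\beta|\le Cr$ on the support of $\kappa$, and $f_{F^+}+f_{F^-}\ge\phi$. By Jensen's inequality, a large enough $C_1$ therefore gives $H_z^2\le\int f_\nu^2/\phi\le1/(16n)$.

At $z_0$, evaluate the Fourier transform at $t=\sqrt m$:
$$
D_{z_0}(F^+,F^-)\ge\lambda\rho_1^m\,m^{m/2}e^{-m/2}\prod_{i=1}^p\big|\operatorname{sinc}(rx_{0i}/\sqrt m)\big|^m=n^{-1/2}\rho_1^me^{-o(m)}.
$$
The last step uses Stirling's formula and $r=o(\sqrt m)$. Let $\delta\downarrow0$ and $\rho_1\uparrow\rho$, and apply Lemma S4. ∎

## S3. Proof of Theorem 2

Write $t=t_1+it_2$. Every $\Psi\in\mathcal A$ satisfies
$$
\big|\Psi(tx)e^{-t^2/2}\big|\,e^{-v(z)t_2^2}\le e^{-|t|^2/2}\qquad(z\in\mathbb R^d). \tag{S4}
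$$
Thus $I,J\ge0$. Since $E$ has an interior point, $I=\infty$ only for $\Psi=0$. We will use the tensor power trick in the form
$$
\Psi_k(\xi):=\Psi(\xi/\sqrt k)^k\in\mathcal A,\qquad I(\Psi_k)=kI(\Psi),\qquad J(\Psi_k)=kJ(\Psi). \tag{S5}
$$

### S3.1 Upper bound in (3)

Write $\Psi(tx)e^{(\bar v-1)t^2/2}=\sum_jt^jq_j(z)$, where $q_j$ is a polynomial of degree at most $j$. For $z\in E$, the definition of $I$ bounds the modulus of this function by $e^{-I+\bar v|t|^2/2}$. Cauchy's estimate gives $\|q_j\|_E\le r^{-j}e^{-I+\bar vr^2/2}$ for every $r>0$.

For real $t\ne0$ and $s>1$, take $r=s\rho|t|$, apply Lemma S1, and sum over $j$. This gives
$$
|\Psi(tx_0)|e^{-t^2/2}\le\frac s{s-1}\,e^{-I+Bt^2/2},\qquad B=\bar v(s^2\rho^2-1).
$$
The left side is also at most $e^{-t^2/2}$. Take the geometric mean of these two bounds with weights $1/(1+B)$ and $B/(1+B)$. We obtain $e^{-J}\le\frac s{s-1}e^{-I/(1+B)}$. Apply this to $\Psi_k$, let $k\to\infty$, and then let $s\downarrow1$. It follows that $\theta\ge1/\{1+\bar v(\rho^2-1)\}$.

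### S3.2 Lower bound in (3)

*Distant points.* Take $\Psi(\xi)=\exp\{-(\xi-x_0)^\top V(\xi-x_0)/2\}\in\mathcal A$. The choice $t=1$ gives $J\le1/2$. Also,
$$
2I=\min_{z\in E,\ t\in\mathbb R}\big\{(tx-x_0)^\top V(tx-x_0)+t^2\big\}\ge\max\Big\{\frac{x_0^\top Vx_0}{\bar v},\ \lambda_{\min}(V)\Delta^2\Big\}.
$$
For the first term, the minimum over $t$ equals $x_0^\top Vx_0-(x^\top Vx_0)^2/v(z)$, and Cauchy–Schwarz applies.

The second term shows that $\theta\to0$ as $\lambda_{\min}(V)\to\infty$. Choose $R_0$ so that $x_0^\top Vx_0\ge2\bar v$ whenever $|z_0|>R_0$. For such points, the first term and Lemma S1 give $1/\theta-1\ge x_0^\top Vx_0/(2\bar v)\ge c\rho^2$.

*Points with $|z_0|\le R_0$.* Choose $q$ of degree at most $k$ with $\|q\|_E\le1$ and $|q(z_0)|\ge\rho^{k/2}$. Let $P$ be its homogenization of degree $k$. Put $w=\lambda_{\min}(V)/2$, $t_0=\sqrt{k/(1+w)}$ and $\xi_*=(0,t_0z_0)$, and define
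$$
\Psi(\zeta)=(C_0\sqrt k)^{-k}P(\zeta)\exp\{-w(\zeta-\xi_*)^\top(\zeta-\xi_*)/2\}.
$$
For $\zeta=\xi+i\eta$, the exponential has modulus $e^{-w|\zeta-\xi_*|^2/2}e^{w|\eta|^2}$. Lemma S1 gives $|P(\zeta)|\le(C|\zeta|)^k$. Since $|\xi_*|\le R_0\sqrt k$,
$$
\sup_\zeta|\zeta|^ke^{-w|\zeta-\xi_*|^2/2}\le(C\sqrt k)^k .
$$
Hence $\Psi\in\mathcal A$ for some $C_0\ge1$ that depends on neither $k$ nor $z_0$.

We have $|t_1x-\xi_*|\ge|t_1|$ and $v(z)\ge1+2w|x|^2$. So for $z\in E$,
$$
\big|\Psi(tx)e^{-t^2/2}\big|e^{-v(z)t_2^2}\le(C_0\sqrt k)^{-k}|t|^ke^{-(1+w)|t|^2/2}\le e^{-B_0k},
$$
where $B_0=\log\{C_0\sqrt{e(1+w)}\}>0$. The maximum of the middle term is attained at $|t|=t_0$. At $z=z_0$ and $t=t_0$, the left side equals $e^{-B_0k}|q(z_0)|$.

Thus $I\ge B_0k$ and $0\le J\le B_0k-\frac k2\log\rho$. Since $\rho$ is bounded for $|z_0|\le R_0$,
$$
1/\theta-1\ge1-\theta\ge\frac{\log\rho}{2B_0}\ge c(\rho^2-1).
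$$

### S3.3 Upper bound on the risk

Let $F,F'\in\mathcal G(V)$ satisfy $H\le\epsilon$, where $L=\log(1/\epsilon)$ is large. Then $\Psi=(\hat F-\hat F')/4$ belongs to $\mathcal A$. Put $W_t(z)=\Psi(tx)e^{-t^2/2}e^{-v(z)t_2^2}$. By Cauchy–Schwarz and the definition of $\mathcal G(V)$,
$$
4\big|\Psi(tx)e^{-t^2/2}\big|\le H_z\Big\{2\int e^{-2t_2y}(f_F+f_{F'})\,dy\Big\}^{1/2}\le\sqrt8\,H_z\,e^{v(z)t_2^2}.
$$
Hence $\int|W_t|\,dP_Z\le\epsilon$ for every complex $t$.

If $|t|^2\ge2L$, then $\|W_t\|_E\le\epsilon$ by (S4). Otherwise, $W_t$ is entire in $z$ and bounded by $e^{CL}$ on the complex ball of radius $2\max_E|z|$. By Cauchy's estimate, its Taylor polynomial of degree $\lceil C'L\rceil$ approximates it within $\epsilon$ on $E$. Lemma S1 then gives $\|W_t\|_E\le CL^{2d}\epsilon$.

Therefore $e^{-I}\le CL^{2d}\epsilon$, and (2) gives $e^{-J}\le(CL^{2d}\epsilon)^\theta$. By Lemma S3,
$$
\omega(\epsilon)\le\epsilon^{\theta-o(1)}. \tag{S6}
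$$
Lemma S4 now gives the upper bound on $R_n$.

### S3.4 Lower bound on the risk

Fix $\Psi\in\mathcal A$ with $J<I<\infty$. Since $\theta<1$, such functions suffice in (2). Constants in this subsection may depend on $\Psi$ and $z_0$. Let $\phi_V$ be the $N(0,V)$ density, and let $f_*(\cdot\mid z)$ be the $N(0,v(z))$ density.

For large $k$, put $\tau=k^{-3}$ and define a function $u$ on $\mathbb R^p$ by
$$
\hat u(\xi)=\Psi_k(\xi)e^{-\tau\xi^\top V\xi/2}.
$$
Shift the inversion contour by $i\eta$, with $\eta=-V^{-1}\beta/(1+\tau)$. This gives
$$
|u(\beta)|\le C\tau^{-p/2}\exp\Big\{-\frac{\beta^\top V^{-1}\beta}{2(1+\tau)}\Big\}.
$$
On $Q=\{\beta^\top V^{-1}\beta\le k^2\}$ we thus have $|u|\le k^C\phi_V$, and $\int_{Q^c}|u|\le e^{-k^2/4}$.

Since $|\hat u(0)|=|\Psi(0)|^k\le e^{-kI}$, the number $s=\int_Qu$ satisfies $|s|\le2e^{-kI}$. Set $\nu=u1_Q-s\phi_V$. Then $\int\nu=0$ and $|\nu|\le k^{C_1}\phi_V$ for some $C_1$.

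*On the design.* For $z\in E$, write $v=v(z)$. By (S5),
$$
|\hat f_u(t\mid z)|\le e^{-kI}\exp\{(1+\tau)vt_2^2-\tau(v-1)t_1^2/2\}.
$$
Invert along the line $t_2=-y/\{2(1+\tau)v\}$, and use $v-1\ge\lambda_{\min}(V)$. We obtain
$$
|f_u(y\mid z)|\le Ck^{3/2}e^{-kI}\exp\Big\{-\frac{y^2}{4(1+\tau)v}\Big\}.
$$
For $|y|\le k^{3/4}$, we have $\tau y^2\le1$ and $f_*\ge ce^{-k^{3/2}/2}$. So in this range, each term of
$$
f_\nu=f_u-f_{u1_{Q^c}}-sf_*
$$
has squared modulus at most $k^Ce^{-2kI}f_*$. For $|y|>k^{3/4}$, use $|f_\nu|\le k^{C_1}f_*$ and the Gaussian tail of $f_*$. Together these bounds give
$$
\sup_{z\in E}\int|f_\nu|^2/f_*\,dy\le k^Ce^{-2kI}.
$$

*At the target.* Let $t_*$ attain the supremum defining $J$. Then $|\hat f_u(\sqrt k\,t_*\mid z_0)|=(1-o(1))e^{-kJ}$, while $\|\nu-u\|_1=O(e^{-kI})=o(e^{-kJ})$. Hence the real or imaginary part $\nu_0$ of $\nu$ satisfies $\|f_{\nu_0}(\cdot\mid z_0)\|_1\ge e^{-kJ}/4$.

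The functions $\phi_V\pm k^{-C_1}\nu_0$ are probability densities bounded by $2\phi_V$, so they belong to $\mathcal G(V)$. Their conditional densities sum to $2f_*$. This pair therefore has
$$
H^2\le k^Ce^{-2kI},\qquad D_{z_0}\ge k^{-C_1}e^{-kJ}/2 .
$$
Take $k=\lceil(1+\delta)\log n/(2I)\rceil$ with $\delta>0$. Then $H^2\le1/(16n)$ for large $n$, so $\omega_n\ge n^{-(1+\delta)J/(2I)-o(1)}$. Let $\delta\downarrow0$, take the infimum over $\Psi$, and apply Lemma S4. ∎

## S4. Proof of Theorem 3

Constants in this section may depend on $z_0$. Note that $2/\gamma'=2-2/\gamma<1$.

*Upper bound.* Let $F,F'\in\mathcal F_\gamma(M)$ satisfy $H\le\epsilon=e^{-L}$, and put $\nu=F-F'$. Since $\mu_k\le(Ck^{1/\gamma})^k$, (S3) gives
$$
|\hat f_\nu(t\mid z)|\le Ck^{2d}\rho(z)^k\big\{\epsilon+(C|t|k^{-1/\gamma'})^k\big\}, \tag{S7}
$$
with $C$ independent of $z$. Take $z=z_0$ and $k=\lfloor L/(2\log\rho)\rfloor$. If $c$ is small and $|t|\le cL^{1/\gamma'}$, the right side is at most $\epsilon^{1/3}$ for large $L$. For larger $|t|$, use $|\hat f_\nu|\le2e^{-t^2/2}$. Lemma S3 yields
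$$
\omega(\epsilon)\le\exp(-c'L^{2/\gamma'}). \tag{S8}
$$

*Lower bound.* The space $S_{1/\gamma}^{1/\gamma'}$ is nontrivial (Gelfand and Shilov, 1968, Ch. IV, §8). That is, there is a nonzero function on $\mathbb R$ bounded by $Ce^{-c|s|^\gamma}$ whose Fourier transform is bounded by $Ce^{-c|t|^{\gamma'}}$. Take a tensor product, then modulate, dilate and rescale it. This gives a function $\kappa$ on $\mathbb R^p$ with
$$
\hat\kappa(0)\ne0,\qquad \int e^{(|\beta|/M)^\gamma}|\kappa|\le\tfrac12,\qquad |\hat\kappa(\xi)|\le Ce^{-c|\xi|^{\gamma'}}.
$$

Put $u(\beta)=\kappa(\beta)e^{-iTx_0^\top\beta}$ and $\nu=u\,d\beta-\hat u(0)\delta_0$, where $T=C_1(\log n)^{1/\gamma'}$. For $z\in E$ and real $t$, we have $|tx-Tx_0|\ge T\Delta$. If $C_1$ is large, then
$$
|\hat u(tx)|=|\hat\kappa(tx-Tx_0)|\le n^{-3}.
$$
Lemma S3 gives $\|f_\nu(\cdot\mid z)\|_1\le n^{-2}$ on $E$. Evaluating the transform at $t=T$ gives $\|f_\nu(\cdot\mid z_0)\|_1\ge ce^{-T^2/2}$.

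The real or imaginary part $\nu_0$ of $\nu$ retains half of this lower bound. The laws $(1-\|\nu_0\|/2)\delta_0+\nu_0^\pm$ belong to $\mathcal F_\gamma(M)$ and have $H^2\le n^{-2}$. Thus $\omega_n\ge ce^{-T^2/2}$, and Lemma S4 completes the proof. ∎

If instead $\hat\kappa$ is smooth and compactly supported, then $\hat u$ vanishes on the whole cone for large $T$. The two laws then have finite moments of all orders and generate the same data, but differ at $z_0$. This proves the non-identification claim in Section 5.

## S5. Proof of Theorem 4

By Proposition S1, it suffices to prove each bound for every $F$ with $H(F,F_0)\le\epsilon_n$. Such an $F$ need not satisfy a tail condition, so we first truncate it.

**Lemma S5.** *Let $F_0\in\mathcal F_\gamma(M)$ with $1<\gamma\le2$, and let $H(F,F_0)\le\epsilon\le1/2$. There is $F'\in\mathcal F_\gamma(M')$ with $\|F-F'\|\le C\epsilon^2$ and $H(F',F_0)\le C\epsilon$. The constants $M'\ge M$ and $C$ depend only on $P_Z,\gamma$ and $M$.*

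*Proof.* Since $x$ is bounded and $\mathbb E\,xx^\top$ is positive definite, $P_Z(|x^\top\beta|\ge c|\beta|)\ge c$ for all $\beta$. By symmetry of the noise,
$$
F(|\beta|\ge r)\le CP_F(|y|\ge cr)\le2C\{P_{F_0}(|y|\ge cr)+\epsilon^2\}\le C'(e^{-c'r^\gamma}+\epsilon^2).
$$
Let $r_*$ solve $e^{-c'r_*^\gamma}=\epsilon^2$. Obtain $F'$ by moving the mass of $\{|\beta|\ge r_*\}$ to the origin. Then $\|F-F'\|\le4C'\epsilon^2$, and $F'(|\beta|\ge r)\le2C'e^{-c'r^\gamma}$ for all $r>0$. The claims follow, using $H^2(F,F')\le\|F-F'\|$. ∎

Put $\epsilon=\epsilon_n$, $L=\log(1/\epsilon)$ and $\nu=F'-F_0$. Replacing $F$ by $F'$ changes each $D_z$ by $O(\epsilon^2)$, which is negligible.

*Part (i).* Every class lies in some $\mathcal F_\gamma(M)$ with $1<\gamma<2$. Apply Lemma S5 there, and use (S7) with $z\in E$ and $k=\lceil CL^{\gamma'/2}\rceil$. For $|t|\le\sqrt{2L}$, this gives $|\hat f_\nu(t\mid z)|\le L^C\epsilon$. For larger $|t|$, we have $|\hat f_\nu|\le2\epsilon$. Now apply Lemma S3.

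*Part (ii).* Apply (S8) in $\mathcal F_\gamma(M')$.

*Part (iii).* Apply Lemma S5 with $\gamma=2$, so that $F',F_0\in\mathcal G(M'^2I_p)$. Use (S6) and (3) for this class. Since $\rho>1$, doubling the constant absorbs the $o(1)$.

For the last two parts, apply Lemma S5 with exponent two, so that $F'$ is uniformly sub-Gaussian. Fix $\delta\in(0,1)$ and an even integer $m\sim(1+\delta)m_n$.

*Part (iv).* The function $q(z)=\int y^mf_\nu(y\mid z)\,dy$ is a polynomial of degree at most $m$. By Cauchy–Schwarz, $|q(z)|\le(Cm)^{m/2}H_z$ on $E$. Its coefficient of $z_j^m$ is $\int b_j^md\nu$. Since $m$ is even, Lemma S1 gives
$$
\int|b|^mdF'\le C^m\big(m^{m/2}\epsilon+m^{m/\gamma}\big)\le(C_1\sqrt m)^m\epsilon .
$$
Move the mass of $\{|b|>C_1\sqrt m\}$, which is at most $\epsilon$, to the origin. The resulting law $F''$ satisfies $\bar D(F'',F_0)\le C\epsilon$ and $\int|b|^kdF''\le(C_1\sqrt m)^k\epsilon$ for all $k\ge m$.

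Apply (S2) to $F''$ and $F_0$ with $k=C_2m$, where $C_2$ is a large integer. The moment term is at most $2\epsilon$. Hence $D_{z_0}(F,F_0)\le Ck^{2d}\rho^k\epsilon$, which proves (iv).

*Part (v).* For $j\le m$, consider the polynomials
$$
q_j(z)=\int\chi_j(y)f_\nu(y\mid z)\,dy=\frac1{\sqrt{j!}}\int(x^\top\beta)^j\,d\nu .
$$
With $s=\sqrt{f_{F'}}-\sqrt{f_{F_0}}$, we have $f_\nu=2s\sqrt{f_{F_0}}+s^2$ and $s^2\le f_{F'}+f_{F_0}$. Hölder's inequality gives
$$
\int|q_j|\,dP_Z\le C\epsilon\,\{\mathbb E_{F_0}\chi_j(y)^2\}^{1/2}+C\epsilon^{3/2}\{\mathbb E_{F_0}\chi_j(y)^4+\mathbb E_{F'}\chi_j(y)^4\}^{1/4}.
$$
By (S1), Young's inequality and $\gamma'<2$,
$$
\mathbb E_{F_0}\chi_j(y)^2\le\int e^{C\sqrt m|\beta|}dF_0\le2\exp(Cm^{\gamma'/2})=e^{o(m)}.
$$
The identity $\mathrm{He}_j(y)=\mathbb E(y+iN)^j$ and the sub-Gaussian tails bound both fourth moments by $C^m=n^{o(1)}$. Thus $\int|q_j|\,dP_Z\le\epsilon e^{o(m)}$, and Lemma S1 gives $|q_j(z_0)|\le\epsilon\rho^me^{o(m)}$ uniformly in $j\le m$.

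Finally, expand $\phi(y-x_0^\top\beta)$ in $x_0^\top\beta$ to degree $m-1$. Because $m$ is even, the remainder is controlled by $q_m$ and a moment of $F_0$:
$$
D_{z_0}(F',F_0)\le\sum_{j<m}|q_j(z_0)|+\frac{\int(x_0^\top\beta)^md(F'+F_0)}{\sqrt{m!}}\le\sum_{j\le m}|q_j(z_0)|+\frac{2\int(x_0^\top\beta)^mdF_0}{\sqrt{m!}}.
$$
The last term is at most $n^{-(1+\delta)/2+o(1)}$. Therefore $D_{z_0}(F,F_0)\le n^{-1/2}\rho^{(1+\delta+o(1))m_n}$. Since $\delta$ is arbitrary, (v) follows. ∎
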